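# Minimax Multipoint Methods for Zeros of Pick Functions from Hermite Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many multipoint methods attain the Kung–Traub order, so order alone cannot decide among them. We find the smallest worst-case error constant, and a method attaining it, when $f$ is a Pick function on $(0,\infty)$. The competitors are deterministic methods that use exact Hermite data at positive points. Errors are measured in $\log x$, and only evaluations are counted. Among methods without memory that begin with $f$ and $f'$ and use $n$ evaluations, the smallest constant is $\frac12(12\sqrt3)^{1-2^{n-2}}$. Our method attains it and converges from every positive starting point. For methods that start from a bracket and keep all their data, the minimax enclosure lengths satisfy $E_{n+1}/E_n^2\to1/(12\sqrt3)$, and our rule needs at most four evaluations more than the worst-case optimum. For eigenvalues of strictly increasing Hermitian matrix Pick functions, the best error constant valid for all dimensions and eigenvalue indices has $8$ in place of $12\sqrt3$.

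## 1. Introduction

Let $r$ be a simple root of $f(x)=0$. Newton's method has order two with two evaluations, and Ostrowski's method [2] has order four with three. Kung and Traub [3] constructed methods without memory of order $2^{n-1}$ with $n$ evaluations and conjectured that this is maximal. Woźniakowski [4] proved the conjecture for Hermite data, and Colbrook [5] has recently proved it in general.

This leaves open which of the many optimal methods to use. Sharma and Sharma [1] obtained the eighth-order family

$$
\begin{aligned}
w_i&=x_i-\frac{f(x_i)}{f'(x_i)},\qquad z_i=w_i-\omega\!\left(\frac{f(w_i)}{f(x_i)}\right)\frac{f(w_i)}{f'(x_i)},\\
x_{i+1}&=z_i-\Omega\!\left(\frac{f(z_i)}{f(x_i)}\right)\frac{f[x_i,w_i]\,f(z_i)}{f[x_i,z_i]\,f[w_i,z_i]},
\end{aligned}\tag{1.1}
$$

with $\omega(\lambda)=1+2\lambda+4\lambda^2+O(\lambda^3)$ and $\Omega(\lambda)=1+\lambda+O(\lambda^2)$. Their tests singled out no best eighth-order method, because the ranking changed with the starting point.

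The family itself suggests a setting in which the question has an answer. Its last step comes from linear fractional interpolation, and increasing linear fractional functions generate, by sums and limits, the *Pick functions*. These include the reactances of lossless circuits and the secular functions $\alpha+\sum_j\zeta_j^2/(d_j-\lambda)$ of eigenvalue and vibration problems. The substitution $x=(\lambda-d_j)/(d_{j+1}-\lambda)$ takes the interval between consecutive poles to $(0,\infty)$. Accuracy in $\log x$ then means relative accuracy in the distances to both poles.

Put
$$\gamma=\frac1{12\sqrt3}.$$
For Pick functions, and for deterministic methods using exact Hermite data, we prove the following.

1. Among $n$-evaluation methods without memory that begin with $f$ and $f'$, the least worst-case error constant is $\frac12\gamma^{2^{n-2}-1}$. A globally convergent method attains it (Theorem 4.3). Every member of (1.1) has a constant more than 29 times the least one (Proposition 5.1).
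2. Starting from a bracket, the minimax enclosure lengths obey $E_{n+1}\sim\gamma E_n^2$. One derivative-free rule is within four evaluations of the worst-case optimum for every bracket and every tolerance (Theorem 4.5).
3. For strictly increasing Hermitian matrix Pick functions, the same order holds uniformly in dimension, gaps and multiplicities. The sharp error constant over all dimensions and indices has $1/8$ in place of $\gamma$ (Theorem 5.2).

The bounds of [4, 5], and those of Brent, Winograd and Wolfe [6] for methods with memory, determine exponents. Gross and Johnson [7] studied minimax search for the zero of a convex function. Wang, Chen and Xia [8] recently found minimax errors $\exp(-\Theta(p^n))$ for Hölder classes of monotone concave functions. For secular equations, convergent methods of orders two and three are known [9–11]. We know of no earlier determination of a minimax constant at the Kung–Traub order for all $n$.

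Enclosing a Pick function between two rational interpolants is classical [12], and we claim no novelty for these enclosures. Our contribution is the sharp estimate of how they shrink under adaptive evaluation. The factor $L^2/4-\tau^2$ in that estimate is the counterpart of the factor $p(1-p)$ in the theory of canonical moments [13].

Section 2 fixes the definitions and Section 3 constructs the methods. Section 4 proves convergence and optimality. Section 5 treats the eighth-order and matrix cases, Section 6 gives numerical illustrations, and Section 7 concludes.

## 2. Basic Definitions

**Definition 2.1.** The class $\mathcal P$ consists of the functions that are holomorphic on $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and have nonnegative imaginary part in the upper half-plane. The class $\mathcal B$ consists of the members of $\mathcal P$ that are positive on $(0,\infty)$. We write $\overline{\mathcal B}=\mathcal B\cup\{0,\infty\}$.

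A nonconstant $f\in\mathcal P$ has $f'>0$ on $(0,\infty)$. Our inputs are the nonconstant members that have a zero $r>0$. We use two standard facts [14, Chapters 6 and 7].

**(F1)** If $\varphi\in\mathcal B$, then $x/\varphi\in\mathcal B$. In particular, $\varphi$ is nondecreasing and $\varphi/x$ is nonincreasing.

**(F2)** For $\xi>0$, the functions $f\in\mathcal P$ with $f(\xi)=y$ are exactly $y+(x-\xi)\chi(x)/x$, where $\chi\in\mathcal B\cup\{0\}$.

Indeed, by Nevanlinna's formula the divided differences $f[x,\xi]$ are exactly the Stieltjes functions, and these are the functions $\chi/x$.

**Definition 2.2.** On $(0,\infty)$ we use $\operatorname{dist}(x,y)=|\log(x/y)|$. Lengths $|J|$ and midpoints refer to this distance, so a midpoint is a geometric mean.

A *Hermite evaluation* at $\xi>0$ returns $f^{(k)}(\xi)$, where $k$ is the number of earlier evaluations at $\xi$. All evaluations below are of this kind, and their nodes may depend arbitrarily on earlier data. The *enclosure* is the set of zeros of all inputs that fit the data.

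**Definition 2.3.** An *$n$-evaluation method without memory*, $n\ge2$, evaluates $f(x)$ and $f'(x)$, makes $n-2$ further evaluations, and returns $\Phi(x,f)$. Its *worst-case error constant* is
$$
C(\Phi)=\limsup_{h\to0}\;h^{-2^{n-1}}\sup\{\operatorname{dist}(\Phi(x,f),r):\ \operatorname{dist}(x,r)\le h\},
$$
where the supremum runs over all inputs $f$ and starting points $x$.

**Definition 2.4.** Fix values $f(x_1)<0<f(x_2)$ at points $x_1<x_2$. The *minimax length* $E_n$ is the infimum, over all strategies making $n$ further evaluations, of the worst-case length of the enclosure. The least worst-case error is then $E_n/2$.

**Lemma 2.5.** *Let $\xi,w>0$. The functions $\varphi\in\mathcal B$ with $\varphi(\xi)=w$ are exactly*
$$\varphi=w\,\frac{x/\xi+\psi}{1+\psi},\qquad\psi\in\overline{\mathcal B}.\tag{2.1}$$

*Proof.* Write $\varphi=w+(x-\xi)\chi/x$ by (F2). The case $\chi=0$ corresponds to $\psi=\infty$. Otherwise (2.1) holds with $\psi=wx/(\xi\chi)-1$, which lies in $\mathcal P$ by (F1). Since $\varphi/x$ is nonincreasing, $\chi/x\le w/\xi$. Hence $\psi\ge0$, and so $\psi\in\mathcal B\cup\{0\}$.

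Conversely, for such $\psi$ we have $\chi=wx/(\xi(1+\psi))\in\mathcal B$. Thus (2.1) lies in $\mathcal P$, and it is positive. ∎

## 3. The Method

Call the data at nodes $x_1,\dots,x_j$ *regular* if there are numbers $0<a<b$, a rational $u\in\mathcal B$, and rational functions $f_0,f_\infty,\kappa$ without poles on $(0,\infty)$, with $\kappa>0$ there, such that the following hold.

**(R1)** The members of $\mathcal P$ that fit the data are exactly
$$f_\varphi=\frac{f_0+\kappa\varphi f_\infty}{1+\kappa\varphi},\qquad\varphi\in\overline{\mathcal B}.$$

**(R2)** The function $(f_\infty-f_0)/\prod_i(x-x_i)$ has no zero or pole on $(0,\infty)$.

**(R3)** We have $f_0(a)=f_\infty(b)=0$ and
$$H:=-\frac{f_0}{\kappa f_\infty}=u(x)\,\frac{x-a}{b-x}.$$

Both $H$ and $H/x$ increase strictly from $0$ to $\infty$ on $(a,b)$. For $\varphi\in\mathcal B$, the zero of $f_\varphi$ is the solution of $\varphi=H$ in $(a,b)$. Constant $\varphi$ give every point of $(a,b)$, so the enclosure is $[a,b]$.

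### 3.1. The first two evaluations

Let $y=f(x_1)$ and $m=f[x_1,x_2]>0$, where $x_1=x_2$ is allowed. By (F2) and Lemma 2.5, the functions that fit these data are
$$
\frac{g_1+\psi g_2}{1+\psi},\quad\psi\in\overline{\mathcal B},\qquad g_1=y+m(x-x_1),\quad g_2=g_1-\frac{m(x-x_1)(x-x_2)}x.\tag{3.1}
$$
Suppose that $g_1$ and $g_2$ have distinct positive zeros $c_1$ and $c_2$. Then $g_1=m(x-c_1)$ and $g_2=m'(x-c_2)/x$, with $m'=mx_1x_2/c_2>0$. The data are regular:

- If $c_1<c_2$, take $\varphi=\psi$ and $(f_0,f_\infty,\kappa,u)=(g_1,g_2,1,mx/m')$.
- If $c_2<c_1$, take $\varphi=x/\psi$ and $(f_0,f_\infty,\kappa,u)=(g_2,g_1,1/x,m'/m)$.

For a bracket $f(x_1)<0<f(x_2)$, both zeros lie in $(x_1,x_2)$, where $g_2>g_1$. So the second case holds and *$u$ is constant*.

For the data $f(x),f'(x)$, put $\eta=f(x)/(xf'(x))$. If $0<|\eta|<1$, the first case holds and the enclosure is
$$\big[x(1-\eta),\ x/(1+\eta)\big],\quad\text{of length }-\log(1-\eta^2).\tag{3.2}$$
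For every $\eta$, (3.1) gives $g_2\le f\le g_1$. Hence $r\le x/(1+\eta)$ if $\eta>0$, and $r\ge x(1-\eta)$ if $\eta<0$. In particular,
$$\operatorname{dist}(x,r)\ge\log(1+|\eta|).\tag{3.3}$$

### 3.2. One more evaluation

Suppose that the data are regular and that we evaluate at $\xi$. We have
$$f_\varphi=f_0+(f_\infty-f_0)\frac{\kappa\varphi}{1+\kappa\varphi}.$$
By (R2), the new datum is equivalent to the number $w=\varphi(\xi)$. At a new node,
$$w=\frac{f(\xi)-f_0(\xi)}{\kappa(\xi)\,(f_\infty(\xi)-f(\xi))}.\tag{3.4}$$
Every $w\in[0,\infty]$ can occur. If $w$ is $0$, $\infty$ or $H(\xi)$, the root is determined. Otherwise define $c,d\in(a,b)$ by
$$H(c)=w,\qquad H(d)=wd/\xi.\tag{3.5}$$
These are the zeros of $f_w$ and $f_{wx/\xi}$. Since $H/x$ increases, $c$ lies strictly between $\xi$ and $d$. Put
$$
\tilde\kappa=\frac{1+\kappa w}{1+\kappa wx/\xi},\qquad v=x\,\frac{(H-w)(x-d)}{(H-wx/\xi)(x-c)}.\tag{3.6}
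$$

**Lemma 3.1.** *The enlarged data are regular, their enclosure has endpoints $c$ and $d$, and the new $(f_0,f_\infty,\kappa,u)$ is*
$$
\big(f_w,\ f_{wx/\xi},\ 1/(x\tilde\kappa),\ v\big)\ \text{ if }c<d,\qquad\big(f_{wx/\xi},\ f_w,\ \tilde\kappa,\ x/v\big)\ \text{ if }d<c.
$$

*Proof.* Substituting (2.1) gives
$$f_\varphi=\frac{f_{wx/\xi}+\tilde\kappa\psi f_w}{1+\tilde\kappa\psi}.$$
This is (R1), with parameter $x/\psi$ if $c<d$ and $\psi$ if $d<c$. Property (R2) follows from
$$f_w-f_{wx/\xi}=\frac{(f_\infty-f_0)\,\kappa w\,(1-x/\xi)}{(1+\kappa w)(1+\kappa wx/\xi)}.$$
The new $H$ is $x(H-w)/(wx/\xi-H)$ if $c<d$, and $(H-wx/\xi)/(w-H)$ if $d<c$. It has the form (R3) with the stated $u$. By (F1), it remains to prove $v\in\mathcal B$.

Write $v=xp\,(x-d)/(q\,(x-c))$, where
$$p=u+w\,\frac{x-b}{x-a},\qquad q=u+\frac w\xi\,\frac{x(x-b)}{x-a}.$$
Both $p$ and $q$ map the upper half-plane into itself, because
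$$\frac{x-b}{x-a}=1-\frac{b-a}{x-a},\qquad\frac{x(x-b)}{x-a}=x-(b-a)-\frac{a(b-a)}{x-a}.$$
On $(0,\infty)$ each has a simple pole at $a$ and one simple zero. There $p$ is negative exactly on $(a,c)$, and $q$ exactly on $(a,d)$. So $v$ is holomorphic off $(-\infty,0]$ and positive on $(0,\infty)$.

Consider the bounded harmonic function
$$\arg v(z)=\arg z+\arg p(z)-\arg q(z)+\arg(z-d)-\arg(z-c)$$
in the upper half-plane, with each argument on the right in $(0,\pi)$. Apart from finitely many points, its boundary value is $0$ on the positive axis. On the negative axis it is $\pi(1+\mathbf 1_{p<0}-\mathbf 1_{q<0})$, which is $0$ or $\pi$ because $q<p$ there. The maximum principle gives $0\le\arg v\le\pi$. ∎

### 3.3. The midpoint rule

The *midpoint rule* evaluates at $\xi=\sqrt{ab}$ and updates by Lemma 3.1, stopping if the root is determined. It uses no derivatives. Indeed, the sign of $f$ is known at each earlier node, so no earlier node is interior to the enclosure.

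The method without memory $\Phi_n$ first computes $\eta=f(x)/(xf'(x))$, and then proceeds as follows.

- If $\eta=0$, it returns $x$.
- If $\eta>\frac12$, it returns $x/(1+\eta)$. If $\eta<-\frac12$, it returns $x(1-\eta)$.
- Otherwise it applies the midpoint rule $n-2$ times, starting from (3.2), and returns the midpoint of the last enclosure.

## 4. Convergence and Optimality of the Method

Let $I=[a,b]$ be the enclosure of regular data, and let $L=|I|$. At a point of $I$ whose distances to the two ends are $\sigma$ and $\delta$, put
$$
W=\frac{d}{d\log x}\log\frac{x-a}{b-x}=1+\frac1{e^\sigma-1}+\frac1{e^\delta-1}=\frac12\coth\frac\sigma2+\frac12\coth\frac\delta2.
$$
This is a convex function of $\log x$, and
$$W\ge\coth\frac L4,\qquad\frac1\sigma+\frac1\delta\le W\le\frac1\sigma+\frac1\delta+1.\tag{4.1}$$
For an interval $J\subset I$, let $\Delta(J)=\int_JW\,d\log x$, and let $\Theta(J)$ be the increase of $\log u$ across $J$. By (F1), $0\le\Theta(J)\le|J|$.

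**Lemma 4.1.** *(i) In Lemma 3.1, let $I'$ be the new enclosure, $L'=|I'|$ and $s=\operatorname{dist}(\xi,I')$. With $\Delta$ and $\Theta$ taken from the old data,*
$$\Delta(I')+\Theta(I')=s+L',\qquad\text{and hence}\qquad s\le\Delta(I')\le s+L'.\tag{4.2}$$

*(ii) If $J\subset(a,b)$ is a closed interval with $0<\Delta(J)\le\operatorname{dist}(\xi,J)$, then some outcome of the evaluation at $\xi$ gives an enclosure containing $J$.*

*Proof.* By (R3), $\Delta(I')+\Theta(I')=|\log(H(d)/H(c))|$. By (3.5), this equals $\operatorname{dist}(\xi,d)=s+L'$.

For (ii), let $c$ be the end of $J$ nearer to $\xi$, and take $w=H(c)$. Both $I'$ and $J$ extend from $c$ away from $\xi$, and $\Delta(I')\ge s\ge\Delta(J)$. ∎

Define the continuous increasing functions
$$V(L)=\frac{\gamma L^2}{1+L/3},\qquad U(L)=\min\left\{\frac L2,\ \frac{\gamma L^2}{1-\frac12\tanh(L/4)}\right\}.$$
Both equal $\gamma L^2(1+O(L))$ as $L\to0$.

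**Theorem 4.2.** *Let regular data have an enclosure of length $L$. Evaluation at the midpoint always gives $L'\le U(L)$. For every choice of node, some outcome gives $L'\ge V(L)$.*

*Proof.* Let $\xi$ be the midpoint and suppose $L'>0$. Since $I'$ lies on one side of $\xi$, we have $L'\le L/2$. Let $\tau=s+L'/2$, and let $W_*$ be the value of $W$ at the midpoint of $I'$. Convexity and (4.2) give $L'W_*\le\tau+L'/2$. By (4.1),
$$
L'\Big(1-\frac12\tanh\frac L4\Big)\le\frac\tau{W_*}\le\frac{\tau(L^2/4-\tau^2)}L\le\gamma L^2,
$$
where the last maximum occurs at $\tau=L/(2\sqrt3)$.

Now let $\xi$ be arbitrary. On the side of the midpoint away from $\xi$, take the interval $J$ of length $V(L)$ whose outer end is at distance $L/(2\sqrt3)$ from the midpoint. Since $V(L)<L/(4\sqrt3)$, it lies entirely on that side. On $J$ we have $W\le6/L+1$. Therefore
$$\Delta(J)\le\Big(\frac6L+1\Big)V(L)=\frac L{2\sqrt3}-V(L)\le\operatorname{dist}(\xi,J),$$
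and Lemma 4.1(ii) applies. ∎

**Theorem 4.3.** *Let $n\ge2$. The iteration $\Phi_n$ converges to $r$ for every input and every positive starting point. Every method $\Phi$ as in Definition 2.3 satisfies*
$$C(\Phi)\ \ge\ C(\Phi_n)=\tfrac12\,\gamma^{\,2^{n-2}-1}.$$

*Proof.* If $|\eta|>\frac12$, the step moves toward $r$ by at least $\log\frac32$ without passing it. If $|\eta|\le\frac12$, then
$$-\log(1-\eta^2)\le\log(1+|\eta|)\le\operatorname{dist}(x,r),$$
so the error is at least halved. This proves convergence.

Let $\operatorname{dist}(x,r)\le h$ with $h$ small. By (3.2) and (3.3), the first enclosure has length at most $h^2(1+O(h))$. Applying $U$ a total of $n-2$ times and halving gives $C(\Phi_n)\le\frac12\gamma^{2^{n-2}-1}$.

For any method $\Phi$, supply first data with $\eta=1-e^{-h}$. The enclosure then lies within distance $h$ of $x$ and has length $h^2(1+O(h))$. Answer the remaining evaluations as in Theorem 4.2. Two inputs fit all the data and have zeros at distance at least $\gamma^{2^{n-2}-1}h^{2^{n-1}}(1+O(h))$ from each other. The method returns the same point for both, so one of its errors is at least half of this. ∎

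For long enclosures, $V$ is too weak to show that halving is nearly optimal. We strengthen it by also controlling $\Theta$. Put $K_j=2^{j+4}-2j-10$, so that $K_0=6$ and $K_{j-1}=K_j/2-j-3$.

**Lemma 4.4.** *Let $j\ge1$, $L\ge K_j$ and $\Theta:=\Theta(I)\le2^{1-j}$. For every node, some outcome gives $L'\ge K_{j-1}$ and $\Theta'\le2^{2-j}$, where $\Theta'$ is the increase of the new $\log u$ across $I'$.*

*Proof.* Place $d$ at distance $\delta=2^{-j}$ from an end of $I$ farthest from $\xi$, and take $w=\xi H(d)/d$. Let $\sigma=L-L'-\delta$ be the distance from $c$ to the other end. Integrating $W$ in (4.2) gives
$$e^s\le\frac{e^\Theta}{(1-e^{-\sigma})(1-e^{-\delta})}.\tag{4.3}$$
If $\sigma<1$, then $L'\ge L-2\ge K_{j-1}$. If $\sigma\ge1$, then (4.3) and $1-e^{-\delta}\ge\delta e^{-\delta}$ give
$$s+\delta\le\Theta+\tfrac12+j\log2+2\delta\le j+3.$$
Since $s+L'+\delta\ge L/2$, again $L'\ge K_{j-1}$.

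Let $G=xH'/H$, so that $G\ge W$. From (3.6),
$$v(c)=\frac{\xi(d-c)\,G(c)}{c-\xi},\qquad v(d)=\frac{d(d-\xi)}{(d-c)(G(d)-1)}.$$
Now $e^{\Theta'}$ equals $v(d)/v(c)$ if $c<d$, and $c\,v(d)/(d\,v(c))$ if $d<c$. In both cases
$$e^{\Theta'}=\frac{(e^s-1)(1-e^{-s-L'})}{(1-e^{-L'})^2\,G(c)\,(G(d)-1)}.$$
Using $G(c)\ge1/(1-e^{-\sigma})$, $G(d)-1\ge1/(e^\delta-1)$ and (4.3), we obtain
$$\Theta'\le\Theta+\delta-2\log(1-e^{-L'}).$$
As $L'\ge K_{j-1}\ge j+2$, the last term is at most $4e^{-j-2}\le2^{-j}$. Hence $\Theta'\le2^{2-j}$. ∎

**Theorem 4.5.** *Fix bracketing values as in Definition 2.4, and let $L_0$ be the length of their enclosure.*

*(i) We have $V(E_n)\le E_{n+1}\le U(E_n)$. Consequently $E_{n+1}/E_n^2\to\gamma$, and $E_n\sim12\sqrt3\,Q^{2^n}$ for some $Q\in(0,1)$ depending on the initial data.*

*(ii) For every $n\ge0$, the enclosure after $n+4$ steps of the midpoint rule has length at most $E_n$.*

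*(iii) If $L_0\ge1$ and $0<\varepsilon\le\frac12$, the least number of evaluations that guarantees error $\varepsilon$ is*
$$\log_2L_0+\log_2\log(1/\varepsilon)+O(1),$$
*with an absolute constant.*

*Proof.* (i) For the upper bound, append a midpoint step to a nearly optimal $n$-step strategy. For the lower bound, the first $n$ steps of any strategy have worst-case length at least $E_n$, and Theorem 4.2 applies to the next step.

Thus $E_n>0$, $E_n\to0$, and
$$\log(\gamma E_{n+1})=2\log(\gamma E_n)+O(E_n).$$
Dividing by $2^{n+1}$ and summing gives $\log(\gamma E_n)=2^n\log Q+O(E_n)$ for some $Q>0$. Since $E_n\to0$, we have $Q<1$.

(ii) Write $U^k$ for the $k$th iterate of $U$. We show that $U^{n+4}(L_0)\le E_n$. For $0<\ell\le6$ we have $V(\ell)\le\ell$ and
$$U(\ell/4)\le\frac{\gamma\ell^2}{16(1-\ell/32)}\le\frac{V(\ell)}4.$$
By (i), the claim therefore holds for all $n\ge n_0$ if
$$E_{n_0}\ge\ell\quad\text{and}\quad U^{n_0+4}(L_0)\le\ell/4\quad\text{for some }\ell\le6.\tag{4.4}$$
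If $L_0\le6$, take $n_0=0$ and $\ell=L_0$.

Otherwise let $j\ge0$ be least with $L_0<2^{j+5}$, so that $L_0\ge K_j$. Initially $u$ is constant and $\Theta=0$. Repeated use of Lemma 4.4 gives, for $n\le j$,
$$E_n\ge K_{j-n}\ge2^{j-n+1}\ge U^{n+4}(L_0).$$
Also $U^{j+4}(L_0)\le U(4)<\frac32$. So (4.4) holds with $n_0=j$ and $\ell=6$.

(iii) After $\lceil\log_2L_0\rceil$ midpoint steps the length is at most $1$, and each later step replaces $2\gamma L$ by at most its square. Conversely, the proof of (ii) gives an index $n_0\ge\log_2L_0-5$ with $E_{n_0}\ge1$. From there we use (i) and the bound $V(\ell)\ge\frac34\gamma\ell^2$ for $\ell\le1$. ∎

## 5. Some Particular Forms

### 5.1. The eighth-order method

For $0<|\eta|\le\frac12$, the method $\Phi_4$ uses $f(x)$, $f'(x)$ and two more values, as (1.1) does.

1. Evaluate $f$ at $x\sqrt{(1-\eta)/(1+\eta)}$.
2. Lemma 3.1 gives two interpolants of the three data. One is linear fractional, and the other has the form $\alpha+\beta t+\zeta/t$. Evaluate $f$ at the geometric mean of their positive zeros.
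3. Lemma 3.1 gives two interpolants of the four data, both with quadratic numerators. Return the geometric mean of their positive zeros.

Only arithmetic and square roots are needed. By Theorem 4.3,
$$C(\Phi_4)=\frac1{10368\sqrt3}\approx5.57\times10^{-5}.$$

**Proposition 5.1.** *Every four-evaluation method with the nodes $x_i,x_i,w_i,z_i$ of (1.1), whatever its final step, satisfies*
$$C(\Phi)\ge\tfrac12(4/27)^3>29\,C(\Phi_4).$$

*Proof.* Suppose that a node lies within $o(L)$ of an end of an enclosure of length $L\to0$. At distance $2L/3$ from that end, $W\sim9/(2L)$. So Lemma 4.1(ii) gives an outcome with $L'\ge(4/27-o(1))L^2$.

Start with $\eta=1-e^{-h}$. The Newton point $w_i$ is an end of (3.2), so the next enclosure can have length at least $(4/27-o(1))h^4$. One of its ends is the zero of the linear fractional interpolant. That zero is Ostrowski's point, which corresponds to $\omega(\lambda)=1/(1-2\lambda)$.

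From $g_2\le f\le g_1$ we get $\lambda=f(w_i)/f(x_i)=O(h)$ uniformly. Hence $z_i$ is within distance $O(h^5)$ of Ostrowski's point. The first observation applies again and gives a final length of at least $((4/27)^3-o(1))h^8$. ∎

This also covers the four competing methods written out in [1, Section 6], since they all evaluate at the Newton and Ostrowski points.

### 5.2. Hermitian matrix functions

Let $T(x)$ be an $N\times N$ Hermitian matrix such that $y^*Ty$ is a nonconstant member of $\mathcal P$ for each vector $y\ne0$. Its $k$th largest eigenvalue $\mu_k(x)$ is strictly increasing but need not be differentiable. We seek its zero $r$, which is assumed to exist. An evaluation now returns a whole matrix, and Definition 2.3 is otherwise unchanged.

**Theorem 5.2.** *(i) From a bracket of length $L\ge1$, the zero $r$ can be found to error $\varepsilon\le\frac12$ with $\log_2L+\log_2\log(1/\varepsilon)+O(1)$ values of $T$. The constant is absolute.*

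*(ii) For $n\ge2$ and all $N,k$, there is an $n$-evaluation method without memory with*
$$C(\Phi)\le\tfrac12\,8^{\,1-2^{n-2}}.$$
*For $N=3^{n-2}$ and $k=(N+1)/2$, no such method has a smaller constant.*

*Proof. Upper bounds.* After two initial evaluations and $j$ further ones, let $R_j$ be the set of possible values of $r$. Evaluate next at the midpoint of its convex hull. Unless $r$ is determined, this is a new node, because $R_j$ lies on one side of each old node. Let $Z_j(y)$ be the scalar enclosure for the data of $y^*Ty$.

Suppose that $T$ and $\tilde T$ fit the data and have zeros $r<\tilde r$. Then $T(r)\ge0$ on a subspace of dimension $k$, and $\tilde T(\tilde r)\le0$ on one of dimension $N-k+1$. Choose $y\ne0$ in both. On $[r,\tilde r]$ we have $y^*Ty\ge0\ge y^*\tilde Ty$, so each point there is the zero of a convex combination of these two functions. Thus
$$[r,\tilde r]\subset Z_j(y).\tag{5.1}$$

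Suppose that $|Z_j(y)|\le M_j$ whenever $Z_j(y)$ meets $R_j$. By (5.1), $R_j$ has diameter at most $M_j$. If $Z_{j+1}(y)$ meets $R_{j+1}$, its distance $s$ from the new node is at most $M_j/2$. By (4.1) and (4.2), its length is at most $s/(\coth(M_j/4)-1)$. So we may take
$$M_{j+1}=\frac{M_j}4\big(e^{M_j/2}-1\big)=\frac{M_j^2}8\,(1+O(M_j)).\tag{5.2}$$

For (i), bisect using the sign of $\mu_k$ until the bracket has length at most $1$, and start from the two end values. Every relevant $y^*Ty$ changes sign on the bracket, so its data are regular and we may take $M_0=1$. Then (5.2) gives $M_{j+1}\le M_j^2/6$.

For (ii), let $\operatorname{dist}(x,r)\le h$ with $h$ small. By (3.2) and (3.3), any $Z_0(y)$ containing $r$ has length $O(h^2)$. By (5.1), $R_0$ lies within $h+O(h^2)$ of $x$. Using (3.2) and (3.3) again, the relevant scalar data are regular or determine their zero, and we may take $M_0=h^2(1+O(h))$. Return the midpoint of the hull of $R_{n-2}$. The error is at most $M_{n-2}/2$, as required.

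*Lower bound.* Take $T$ diagonal, so that $r$ is the median of the zeros of its entries. Work in the coordinate $\log x$. Fix $\theta\in(0,1)$ and put
$$\ell_0=\theta h^2,\qquad\ell_{j+1}=\theta^2\ell_j^2/8.$$
After $j$ further evaluations we maintain a centre $\rho_j$ and $3^{n-2-j}$ *active* entries, with these properties:

- The other entries are fixed functions. Half have zeros below $\rho_j-\ell_j$, and half above $\rho_j+\ell_j$.
- If $j<n-2$, the active entries form three equal groups. Their enclosures contain the intervals of length $\ell_j$ centred at $\rho_j-\theta\ell_j/2$, $\rho_j$ and $\rho_j+\theta\ell_j/2$, respectively.
- If $j=n-2$, the enclosure of the single active entry contains the interval of length $\ell_j$ centred at $\rho_j$.

By (3.2), suitable values of $\eta$ achieve this for $j=0$ and small $h$, with $\rho_0=\log x-h+2h^2$.

Suppose that the next node lies at or below $\rho_j$; the other case is symmetric. Put $\rho_{j+1}=\rho_j+\theta\ell_j/2$. Fix the lower group with zeros at its own centre, and the middle group with zeros at $\rho_j+\ell_j/2$. Since $\ell_{j+1}=o(\ell_j)$, the first property persists.

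The upper group remains active. Each interval $J$ now required of one of its entries lies within $\ell_{j+1}$ of $\rho_{j+1}$. By (4.1),
$$\Delta(J)\le(1+o(1))\,\theta^2\ell_j/2,\qquad\operatorname{dist}(\xi,J)\ge(1-o(1))\,\theta\ell_j/2.$$
For small $h$, Lemma 4.1(ii) supplies the required outcome for each entry.

At the end, the median can be any point of an interval of length $\ell_{n-2}$, lying within distance $h$ of $x$. So some error is at least $\ell_{n-2}/2$. Let $h\to0$ and then $\theta\to1$. ∎

## 6. Numerical Examples

Take $f(x)=\sqrt x-1$, with values at $\frac14$ and $4$. Formula (3.1) gives the enclosure $[\frac4{11},\frac32]$, of length $1.417$, and $u=\frac{11}4$. The midpoint is $\xi\approx0.7385$, and (3.4) gives $w\approx3.148$. By (3.5), the next enclosure is approximately $[0.9702,1.0734]$. Its length is $0.101$, against the guarantee $U(1.417)\approx0.116$.

Table 1 evaluates the proved bounds for $L_0=4$, rounded outward. Its upper row holds for every input, and no strategy can guarantee less than its lower row.

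**Table 1.** Bounds on the enclosure length after $n$ further evaluations.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Midpoint rule, $U^n(4)$ | 1.25 | $8.8\cdot10^{-2}$ | $3.8\cdot10^{-4}$ | $6.7\cdot10^{-9}$ | $2.2\cdot10^{-18}$ |
| Any strategy, $V^n(4)$ | 0.32 | $4.7\cdot10^{-3}$ | $1.0\cdot10^{-6}$ | $5.5\cdot10^{-14}$ | $1.4\cdot10^{-28}$ |

The bracket $[2^{-1022},2^{1024}]$ has length below $4\cdot2^9$. So, in exact arithmetic, 14 further values locate the zero of any input bracketed there to relative error below $2^{-53}$. Geometric bisection needs more than 60.

## 7. Conclusions

On the class of Pick functions, the choice among optimal multipoint methods with Hermite data has a minimax answer. One evaluates at the geometric mean of the zeros of the two extremal rational interpolants. In the worst case each evaluation then squares the enclosure length, with the asymptotically sharp factor $1/(12\sqrt3)$. For matrix problems of unrestricted dimension, the corresponding factor in the error constant is $1/8$.

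The results count evaluations only. They do not address rounding errors or the cost of computing the enclosures, which in the matrix case we have specified only as sets. The lower bounds do not cover derivatives taken at points where $f$ itself is not evaluated, as in Jarratt-type methods.
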